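\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bth}{\bs{\theta}}
\newcommand{\tth}{\widetilde{\bs{\theta}}}
\newcommand{\bla}{\bs{\lambda}}
\newcommand{\tla}{\widetilde{\bs{\lambda}}}
\newcommand{\bta}{\bs{\tau}}
\newcommand{\tta}{\widetilde{\bs{\tau}}}
\newcommand{\bU}{\bs{U}_n}
\newcommand{\bJ}{\bs{J}}
\newcommand{\bK}{\bs{K}}
\newcommand{\bM}{\bs{M}}
\newcommand{\bF}{\bs{F}}
\newcommand{\bS}{\bs{\Sigma}}
\newcommand{\bd}{\bs{d}}
\newcommand{\bD}{\bs{\Delta}}
\newcommand{\bo}{\bs{0}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\breve{\mathbb{Z}}}
\newcommand{\bz}{\breve{\bs{z}}}
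\newcommand{\E}{\mathrm{E}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\toL}{\overset{\mathcal{L}}{\longrightarrow}}
\newcommand{\toP}{\overset{p}{\longrightarrow}}

\begin{document}

\title{\textbf{The $\beta$-score Lagrange multipliers test for non-identically
distributed individuals: a short proof of its asymptotic distribution}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Econometrics, Lagrange multipliers (LM) tests are usually justified by
solving a linearized system of restricted estimating equations. Mart\'{\i}n
(2023) obtained in this way the joint normal limit of the restricted minimum
density power divergence estimator and its multipliers, for independent
non-identically distributed observations. We give a shorter proof. One
multiplication by a fixed matrix yields both the rate of convergence and the
limit, and one inequality shows that a consistent solution exists. The
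chi-square limits of the $\beta$-score LM test-statistic follow. The
Breusch-Pagan $\beta$-score test-statistic is also treated directly, by a
single scalar Taylor expansion, requiring of the design only that its
leverages tend to zero.
\end{abstract}

\noindent\textbf{JEL CLASSIFICATION}: C01, C12.

\section{Introduction}

The standard test for heteroscedasticity in linear regression is the LM test
of Breusch and Pagan (1979) and Godfrey (1978), studentized by Koenker (1981).
It works with squared residuals, so a few outliers can decide its outcome.
Bickel (1978) and Carroll and Ruppert (1981) therefore replaced the square by
other even functions. Another route to robustness starts from the density
power divergence (DPD) of Basu et al.\ (1998), which Ghosh and Basu (2013)
adapted to non-identically distributed data. Restricted minimum DPD estimators
were studied by Basu et al.\ (2018) and Ghosh and Basu (2018), and the
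associated score tests by Basu et al.\ (2022) for identically distributed
data. Mart\'{\i}n (2023) removed this last limitation. The main result of that
paper, its Theorem 4, is the joint asymptotic normality of the restricted
estimator and the multipliers. Its Theorems 5 and 6 deduce the null and local
limits of the test-statistic, and its Corollary 10 specializes to the
Breusch-Pagan problem. The revised version, Mart\'{\i}n (2026a), keeps this
numbering and adds to the hypotheses the consistency of the estimator, a
uniform convergence condition and Lindeberg's condition.

The proofs known to us descend from Aitchison and Silvey (1958), who obtained
a solution by a fixed point argument and then inverted a bordered information
matrix. Basu et al.\ (2022) and Mart\'{\i}n (2023) perform this block
inversion, and discard remainders whose negligibility presupposes a rate of
convergence. Textbook accounts are in Newey and McFadden (1994, Section 9)
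and, for minimum distance estimators, Hansen (2022, Chapter 8). In its
shortest form the argument writes mean value expansions, checks that two
random matrices are invertible with high probability, solves for the
multipliers and substitutes back, consistency being proved separately.
Fukasawa (2026) has a brief derivation of the order of the multipliers, which
assumes the $\sqrt{n}$ rate of the estimator and does not give the limit law.

Here the linearized system is not solved. We express the estimating function
at the true parameter through the unknown error $\bD$ of the estimator and the
multipliers, and multiply by the fixed matrix that appears in the statement.
The product is $\bD+o_p(\|\bD\|)$, which gives the rate and the limit
together. The tools are old. Absorbing a remainder proportional to the unknown
is familiar for unrestricted estimators (van der Vaart, 1998, proof of Theorem
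5.21), and locating a minimizer by comparison with the true parameter goes
back at least to Chernoff (1954). For regression we use the parametrization of
Olsen (1978) and the cancellations due to centred weights and parity, as in
Bickel (1978), Carroll and Ruppert (1981) and Koenker (1981). Parity plays the
same role in Mart\'{\i}n (2026b), for correlation tests with bounded designs.
Our comparisons with the proofs of Mart\'{\i}n refer to the 2023 text. We have
not examined the appendices of the revision, nor its second part, on
non-normal errors.

Section \ref{Sec1} fixes the notation. Section \ref{Sec2} states the general
theorems and proves the two lemmas behind them. Section \ref{Sec3} deals with
the Breusch-Pagan test, and Section \ref{Sec4} sums up what is saved. The
theorems are proved in the Appendix.

\section{Basic model and testing problem\label{Sec1}}

Let $Y_1,\ldots,Y_n$ be independent, $Y_i$ having density $f_{i,\bth}$, with
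support free of $\bth$ and $\bth$ in an open set $\Theta\subset\mathbb{R}^p$.
The tuning parameter $\beta\geq0$ is fixed and is omitted from subscripts. We
assume that $f_{i,\bth}(y)$ and $\int f_{i,\bth}^{1+\beta}$ are twice
continuously differentiable in $\bth$, the latter under the integral sign.
With $\bs{s}_{i,\bth}=\nabla\log f_{i,\bth}$, put
\[
\bs{u}_i(y;\bth)=f_{i,\bth}^{\beta}(y)\bs{s}_{i,\bth}(y)
-\int f_{i,\bth}^{1+\beta}\bs{s}_{i,\bth},\qquad
\bU(\bth)=\frac1n\sum_{i=1}^n\bs{u}_i(Y_i;\bth).
\]
Then $\E_{\bth}[\bs{u}_i(Y_i;\bth)]=\bo$ and $\bU=-\nabla H_n$, where
\[
H_n(\bth)=\frac1n\sum_{i=1}^n\left(\frac{1}{1+\beta}\int f_{i,\bth}^{1+\beta}
-\frac1\beta f_{i,\bth}^{\beta}(Y_i)\right)
\]
is the empirical DPD, up to a positive factor and an additive constant. For
$\beta=0$ we take $H_n=-\frac1n\sum_i\log f_{i,\bth}(Y_i)$. We also need
\[
\bar{\bJ}_n(\bth)=\frac1n\sum_{i=1}^n\int f_{i,\bth}^{1+\beta}
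\bs{s}_{i,\bth}\bs{s}_{i,\bth}^T,\qquad
\bar{\bK}_n(\bth)=\frac1n\sum_{i=1}^n
\E_{\bth}[\bs{u}_i(Y_i;\bth)\bs{u}_i^T(Y_i;\bth)].
\]

The null hypothesis says that the true parameter $\bth_0$ lies in
$\Theta_0=\{\bth\in\Theta:\bs{m}(\bth)=\bo\}$. Here
$\bs{m}:\Theta\to\mathbb{R}^r$, $r<p$, and the $p\times r$ matrix
$\bM(\bth)=\partial\bs{m}^T(\bth)/\partial\bth$ is continuous and of rank $r$.
By Lagrange's rule, every local minimizer of $H_n$ on $\Theta_0$ satisfies,
for some $\bla\in\mathbb{R}^r$,
\begin{equation}
\bU(\bth)=\bM(\bth)\bla,\qquad\bs{m}(\bth)=\bo.\label{system}
\end{equation}

\begin{definition}
A consistent solution is a sequence of random vectors $(\tth,\tla)$ which
satisfies (\ref{system}) with probability tending to one and has
$\tth\toP\bth_0$.
\end{definition}

No rate is required of $\tth$, and no bound of $\tla$. The restricted minimum
DPD estimator of Mart\'{\i}n (2026a), consistent by hypothesis, is a
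particular case. Throughout, $o_p(\|\bs{w}\|)$ denotes a vector whose norm is
at most $\varepsilon_n\|\bs{w}\|$ with probability tending to one, where
$\varepsilon_n\toP0$.

\section{Main theoretical results\label{Sec2}}

The regularity conditions are the following.
\begin{enumerate}
\item[(C1)] $\bar{\bJ}_n(\bth_0)\to\bJ$ and $\bar{\bK}_n(\bth_0)\to\bK$, with
$\bJ$ nonsingular, and hence positive definite.
\item[(C2)] For every sequence $\rho_n\to0$,
$\ \sup_{\|\bth-\bth_0\|\leq\rho_n}
\|\partial\bU(\bth)/\partial\bth^T+\bJ\|\toP0$.
\item[(C3)] For every $\epsilon>0$,
$\ \frac1n\sum_i\E[\|\bs{u}_i\|^2\,1\{\|\bs{u}_i\|>\epsilon\sqrt n\}]\to0$,
where $\bs{u}_i=\bs{u}_i(Y_i;\bth_0)$.
\end{enumerate}
Write $\bM=\bM(\bth_0)$, $\bs{G}=\bM^T\bJ^{-1}\bM$ and
\[
\bS_{21}=\bs{G}^{-1}\bM^T\bJ^{-1},\qquad
\bS_{11}=\bJ^{-1}(\bs{I}_p-\bM\bS_{21}),\qquad
\bS=\begin{bmatrix}\bS_{11}\\ \bS_{21}\end{bmatrix}.
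\]
The next result is Theorem 4 of Mart\'{\i}n (2023), with existence added.

\begin{theorem}\label{ThM}
Under the null hypothesis and (C1)--(C3), every consistent solution satisfies
\[
\sqrt n\begin{bmatrix}\tth-\bth_0\\ \tla\end{bmatrix}
=\bS\sqrt n\,\bU(\bth_0)+o_p(1)\toL
\mathcal{N}\left(\bo,
\begin{bmatrix}
\bS_{11}\bK\bS_{11}^T&\bS_{11}\bK\bS_{21}^T\\
\bS_{21}\bK\bS_{11}^T&\bS_{21}\bK\bS_{21}^T
\end{bmatrix}\right),
\]
a singular normal law. Moreover, a consistent solution exists which is, with
probability tending to one, a local minimizer of $H_n$ on $\Theta_0$.
\end{theorem}

\begin{remark}\upshape
Mart\'{\i}n (2023) states (C1) and regularity conditions for each single
observation. The proof given there also invokes the law of large numbers for
$\partial\bU(\bth_0)/\partial\bth^T$, a Taylor remainder that can be averaged
over $i$, and Lindeberg's theorem. Conditions (C2) and (C3) make these
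requirements explicit. In particular, (C2) follows from that law of large
numbers if the second derivative of $\bs{u}_i(y;\cdot)$ is bounded on a fixed
ball about $\bth_0$ by $\zeta_i(y)$, with $\frac1n\sum_i\E[\zeta_i(Y_i)]$
bounded. Indeed, the derivative of $\bU$ then varies by $O_p(\rho_n)$ on the
ball of radius $\rho_n$.

Conditions on single observations alone would not suffice. Let $\phi$ be the
standard normal density. Let $g_i$ be a smooth positive density, equal to
$\phi$ outside $[i,i+1]$ and oscillating inside so that its Fisher information
is $2$. Take $\beta=0$, $f_{i,\bth}(y_1,y_2)=\phi(y_1-\theta_1)g_i(y_2-\theta_2)$,
$m(\bth)=\theta_2$ and $\bth_0=\bo$. Then $\bJ=\bK=\diag(1,2)$, and the
formula predicts variance $2$ for
$\sqrt n\,\widetilde\lambda=-n^{-1/2}\sum_i(g_i'/g_i)(Y_{i2})$. But by coupling
and the Borel-Cantelli lemma, all but finitely many of the scores
$-(g_i'/g_i)(Y_{i2})$ coincide with independent standard normal variables, so
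the limit is $\mathcal{N}(0,1)$.
\end{remark}

The proof of Theorem \ref{ThM}, in Appendix \ref{AppA}, rests on two
deterministic facts. The first gives the limit and the second gives existence.

\begin{lemma}\label{LemId}
For all $\bd\in\mathbb{R}^p$ and $\bla\in\mathbb{R}^r$,
\[
\bS(\bJ\bd+\bM\bla)=\begin{bmatrix}\bd\\ \bla\end{bmatrix}+\bs{N}\bM^T\bd,
\qquad\text{where }
\bs{N}=\begin{bmatrix}-\bJ^{-1}\bM\\ \bs{I}_r\end{bmatrix}\bs{G}^{-1}.
\]
\end{lemma}

\begin{proof}
By definition, $\bS_{21}$ sends $\bJ\bd+\bM\bla$ to $\bla+\bs{G}^{-1}\bM^T\bd$.
Hence $\bS_{11}$ sends it to $\bJ^{-1}(\bJ\bd-\bM\bs{G}^{-1}\bM^T\bd)$.
\end{proof}

\begin{lemma}\label{LemLoc}
Let $\bs{\Gamma}$ be a symmetric matrix with smallest eigenvalue $\mu>0$. Let
$L$ be continuously differentiable, with
$\|\nabla L(\bs{t})-\nabla L(\bo)-\bs{\Gamma}\bs{t}\|\leq\frac{\mu}{2}\|\bs{t}\|$
on a ball centred at $\bo$. Then every $\bs{t}$ in the ball with
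$L(\bs{t})\leq L(\bo)$ satisfies $\|\bs{t}\|\leq4\|\nabla L(\bo)\|/\mu$.
\end{lemma}

\begin{proof}
$0\geq L(\bs{t})-L(\bo)=\int_0^1\bs{t}^T\nabla L(s\bs{t})\,ds
\geq\frac{\mu}{4}\|\bs{t}\|^2-\|\bs{t}\|\,\|\nabla L(\bo)\|$.
\end{proof}

\begin{definition}[Mart\'{\i}n, 2023]
The $\beta$-score LM test-statistic is
\begin{equation}
R_n=n\,\bU^T(\tth)\bs{B}_n\left[\bs{B}_n^T\bar{\bK}_n(\tth)\bs{B}_n\right]^{-1}
\bs{B}_n^T\bU(\tth),\qquad\bs{B}_n=\bar{\bJ}_n^{-1}(\tth)\bM(\tth).\label{LM}
\end{equation}
\end{definition}

Since (\ref{LM}) contains estimated matrices, one more condition is needed. It
is used tacitly in Appendix B of Mart\'{\i}n (2023).
\begin{enumerate}
\item[(C4)] $\bar{\bJ}_n(\tth)\toP\bJ$, $\bar{\bK}_n(\tth)\toP\bK$, and
$\bs{\Omega}=\bM^T\bJ^{-1}\bK\bJ^{-1}\bM$ is nonsingular.
\end{enumerate}
The two limits follow from (C1) if $\bar{\bJ}_n$ and $\bar{\bK}_n$ are
equicontinuous at $\bth_0$. Theorems 5 and 6 of that paper are then the two
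parts of the next result, proved in Appendix \ref{AppB}.

\begin{theorem}\label{ThM2}
Consider any consistent solution.
\begin{enumerate}
\item[(a)] Under the null hypothesis and (C1)--(C4), $R_n\toL\chi_r^2$.
\item[(b)] Let the true parameter be $\bth_n\to\bth_0$, with
$\bs{m}(\bth_n)=\bs{\delta}/\sqrt n$, and let (C1)--(C4) hold along this
sequence, $\bth_n$ replacing $\bth_0$ in (C1)--(C3). Then $R_n$ is
asymptotically chi-square with $r$ degrees of freedom and non-centrality
parameter $\bs{\delta}^T\bs{\Omega}^{-1}\bs{\delta}$.
\end{enumerate}
\end{theorem}

\section{Direct derivation of the Breusch-Pagan $\beta$-score LM test\label{Sec3}}

Let $Y_i=\bs{x}_i^T\bs{b}+\sigma h^{1/2}(\bs{z}_i^T\bs{\alpha})e_i$, where
$e,e_1,e_2,\ldots$ are independent standard normal variables and
$\bs{x}_i\in\mathbb{R}^k$, $\bs{z}_i\in\mathbb{R}^r$ are fixed. The function
$h$ is positive and differentiable, with $h(0)=1$ and $h'(0)\neq0$. Take
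$\bth=(\sigma^2,\bs{\alpha}^T,\bs{b}^T)^T$ and $\bs{m}(\bth)=\bs{\alpha}$. The
matrices $\X$ and $\Z$, with rows $\bs{x}_i^T$ and $\bz_i^T=(1,\bs{z}_i^T)$,
have full column rank. In place of (C1)--(C4) we assume only that the largest
leverage vanishes,
\begin{equation}
\eta_n^2=\max_{i\leq n}\max\left\{\bs{x}_i^T(\X^T\X)^{-1}\bs{x}_i,\;
\bz_i^T(\Z^T\Z)^{-1}\bz_i\right\}\longrightarrow0.\label{lev}
\end{equation}

Define an odd and an even function,
\[
\psi(t)=t\exp(-\beta t^2/2),\qquad
v(t)=(t^2-1)\exp(-\beta t^2/2)+\beta(1+\beta)^{-3/2}.
\]
Both have bounded second derivatives, also for $\beta=0$. The formula
$\E[e^{2l}\exp(-ae^2/2)]=\E[e^{2l}](1+a)^{-l-1/2}$ gives $\E[v(e)]=0$ and
\[
\kappa=\E[v^2(e)]=\frac{2(2\beta^2+1)}{(2\beta+1)^{5/2}}-\frac{\beta^2}{(\beta+1)^3}>0.
\]
Integration by parts gives
\[
j_1=\E[ev'(e)]=\E[(e^2-1)^2\exp(-\beta e^2/2)]>0,\qquad
j_2=\E[\psi'(e)]=\E[e\psi(e)]>0.
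\]
On $\Theta_0$ we use the coordinates $\bta=(\tau_0,\bta_1^T)^T$, where
\[
\tau_0=\sqrt n\,(\sigma_0/\sigma-1)>-\sqrt n,\qquad
\bta_1=(\X^T\X)^{1/2}(\bs{b}_0-\bs{b})/\sigma.
\]
Under the null hypothesis they make the standardized residuals exactly affine:
\begin{equation}
\frac{Y_i-\bs{x}_i^T\bs{b}}{\sigma}=e_i+\bs{w}_i^T\bta,\qquad
\bs{w}_i=\begin{bmatrix}e_i/\sqrt n\\ \bs{a}_i\end{bmatrix},\qquad
\bs{a}_i=(\X^T\X)^{-1/2}\bs{x}_i.\label{affine}
\end{equation}
One expansion now serves for both estimating equations and for the
test-statistic.

\begin{lemma}\label{LemExp}
Let $\varphi$ have a bounded second derivative, and let $c_1,\ldots,c_n$ be
constants with $|c_i|\leq\eta_n$. Then
\[
\sum_ic_i\left[\varphi(e_i+\bs{w}_i^T\bta)-\varphi(e_i)\right]
=\sum_ic_i\left(\E[e\varphi'(e)]\frac{\tau_0}{\sqrt n}
+\E[\varphi'(e)]\bs{a}_i^T\bta_1\right)+O_p(\eta_n)(\|\bta\|+\|\bta\|^2),
\]
where the bound $O_p(\eta_n)$ is uniform over all $\bta\in\mathbb{R}^{k+1}$.
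\end{lemma}

\begin{proof}
By Taylor's formula the left side is $\sum_ic_i\varphi'(e_i)\bs{w}_i^T\bta$, up
to an error of at most
$\frac12\sup|\varphi''|\,\eta_n\|\bta\|^2\sum_i\|\bs{w}_i\|^2$, and
$\E\sum_i\|\bs{w}_i\|^2=k+1$. The vector $\sum_ic_i\varphi'(e_i)\bs{w}_i$ has
independent summands, so its mean squared distance from its expectation is at
most $\eta_n^2\,\E[\varphi'(e)^2(e^2+k)]$. This moment is finite because
$\varphi'$ grows at most linearly. Replacing the vector by its expectation
gives the result.
\end{proof}

\begin{theorem}\label{ThBP}
Assume homoscedasticity and (\ref{lev}), and write $\tta$ for the coordinates
of $\tth$.
\begin{enumerate}
\item[(a)] At any solution of (\ref{system}), with $\bs{v}$ the vector of
components $v((Y_i-\bs{x}_i^T\widetilde{\bs{b}})/\widetilde\sigma)$,
\[
R_n=\kappa^{-1}\bs{v}^T\Z(\Z^T\Z)^{-1}\Z^T\bs{v}.
\]
\item[(b)] $R_n\toL\chi_r^2$ for every sequence of solutions with
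$\eta_n\|\tta\|\toP0$.
\item[(c)] There is a sequence $\tta=O_p(1)$ which, with probability tending
to one, locally minimizes $H_n$ on $\Theta_0$ and solves (\ref{system}).
\end{enumerate}
\end{theorem}

The proof, in Appendix \ref{AppC}, does not use Theorems \ref{ThM} and
\ref{ThM2}.

\begin{remark}\upshape
Theorem \ref{ThBP} contains Corollary 10 of Mart\'{\i}n (2023). The design
condition there is $\max_i\|\bs{x}_i\|^2/\Lambda_{\min}(\X^T\X)\to0$, and the
same for $\Z$, with $\Lambda_{\min}$ the smallest eigenvalue. This implies
(\ref{lev}). Under the standing conditions (C1)--(C3) of that corollary,
$\X^T\X/n$ converges, so by Theorem \ref{ThM} every consistent solution has
$\tta=O_p(1)$ and is covered by (b). Condition (\ref{lev}) also admits the
trend $\bs{x}_i=\bz_i=(1,i)^T$, for which $\eta_n^2\leq4/n$ but (C1) fails.
\end{remark}

\section{Concluding remarks\label{Sec4}}

The main theorem needs no bordered matrix, no preliminary rate and no fixed
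point theorem. Relative to the shortest textbook argument, the saving in the
limit calculation is modest, since both start from a first order expansion:
the two random inverses and the back substitution are replaced by Lemma
\ref{LemId}. The saving is larger for the existence of the solution, which
reduces to Lemma \ref{LemLoc}, and for the Breusch-Pagan test, where Lemma
\ref{LemExp} replaces the general theory and the checking of its conditions.
The results concern consistent solutions of the estimating equations. Like
Mart\'{\i}n (2023), we do not prove that a global minimizer of the divergence
is consistent.

\appendix
\section*{Appendices}

\section{Proof of Theorem \ref{ThM}\label{AppA}}

The vectors $\bs{u}_i(Y_i;\bth_0)$ are independent and centred, their average
covariance tends to $\bK$, and they satisfy (C3). These are the hypotheses of
the Lindeberg-Feller theorem (van der Vaart, 1998, Proposition 2.27), which
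gives
\begin{equation}
\sqrt n\,\bU(\bth_0)\toL\mathcal{N}(\bo,\bK).\label{clt}
\end{equation}
Integrating (C2) along segments gives, for every $\rho_n\to0$,
\begin{equation}
\bU(\bth_0)=\bJ\bs{t}+\bU(\bth_0+\bs{t})+o_p(\|\bs{t}\|)
\quad\text{uniformly in }\|\bs{t}\|\leq\rho_n.\label{lin}
\end{equation}

\emph{The limit.} Put $\bd=\tth-\bth_0$ and $\bD=(\bd^T,\tla^T)^T$. By
consistency, $P(\|\bd\|\leq\rho_n)\to1$ for some $\rho_n\to0$, so (\ref{lin})
applies at $\bs{t}=\bd$. Since $\bU(\tth)=\bM(\tth)\tla$ and
$\bM(\tth)\toP\bM$,
\begin{equation}
\bU(\bth_0)=\bJ\bd+\bM\tla+o_p(\|\bD\|).\label{back}
\end{equation}
Also $\bM^T\bd=o_p(\|\bd\|)$, because $\bs{m}$ is differentiable and vanishes
at $\tth$ and $\bth_0$. Multiplying (\ref{back}) by $\bS$, Lemma \ref{LemId}
yields
\begin{equation}
\bS\bU(\bth_0)=\bD+o_p(\|\bD\|).\label{key}
\end{equation}
With probability tending to one the remainder has norm at most $\|\bD\|/2$,
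and then $\|\bD\|\leq2\|\bS\bU(\bth_0)\|=O_p(n^{-1/2})$. The remainder in
(\ref{key}) is therefore $o_p(n^{-1/2})$, and (\ref{clt}) gives the limit. Its
covariance $\bS\bK\bS^T$ has order $p+r$ and rank at most $p$.

\medskip
\emph{Existence.} For large $n$, let $\tth$ minimize $H_n$ on the compact set
$\Theta_0\cap\{\|\bth-\bth_0\|\leq n^{-1/4}\}$. (A random continuous function
on a compact Euclidean set has a measurable minimizer; see Jennrich, 1969,
Lemma 2.) Then $H_n(\tth)\leq H_n(\bth_0)$. By (\ref{lin}), with probability
tending to one Lemma \ref{LemLoc} applies to $L(\bs{t})=H_n(\bth_0+\bs{t})$
and $\bs{\Gamma}=\bJ$, so that
$\|\tth-\bth_0\|\leq4\|\bU(\bth_0)\|/\mu=O_p(n^{-1/2})$. Hence, with
probability tending to one, $\tth$ is interior to the ball. It is then a local
minimizer on $\Theta_0$ and solves (\ref{system}).\ \rule{0.5em}{0.5em}

\section{Proof of Theorem \ref{ThM2}\label{AppB}}

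Part (a) is the case $\bth_n=\bth_0$, $\bs{\delta}=\bo$ of (b). Put
$\bd=\tth-\bth_n$ and $\bD=(\bd^T,\tla^T)^T$. Relations (\ref{clt})--(\ref{back})
hold with $\bth_n$ in place of $\bth_0$, for the same reasons. By the
continuity of $\bM(\cdot)$,
\[
\bM^T\bd=\bs{m}(\tth)-\bs{m}(\bth_n)+o_p(\|\bd\|)=-\bs{\delta}/\sqrt n+o_p(\|\bd\|).
\]
So (\ref{key}) becomes $\bS\bU(\bth_n)+\bs{N}\bs{\delta}/\sqrt n=\bD+o_p(\|\bD\|)$,
and the remainder is $o_p(n^{-1/2})$ as before. The last $r$ rows, multiplied
by $\sqrt n\,\bs{G}$, read
\[
\sqrt n\,\bs{G}\tla=\bM^T\bJ^{-1}\sqrt n\,\bU(\bth_n)+\bs{\delta}+o_p(1)
\toL\mathcal{N}(\bs{\delta},\bs{\Omega}).
\]
In (\ref{LM}) we have $\bs{B}_n^T\bU(\tth)=\bs{B}_n^T\bM(\tth)\tla$. By (C4),
$\bs{B}_n^T\bM(\tth)\toP\bs{G}$ and
$\bs{B}_n^T\bar{\bK}_n(\tth)\bs{B}_n\toP\bs{\Omega}$. Slutsky's theorem
completes the proof.\ \rule{0.5em}{0.5em}

\section{Proof of Theorem \ref{ThBP}\label{AppC}}

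(a) Fix $\bth\in\Theta_0$ and put $t=(y-\bs{x}_i^T\bs{b})/\sigma$,
$c=(2\pi\sigma^2)^{-\beta/2}$ and
$\bs{D}=\diag(\frac{1}{2\sigma^2},\frac{h'(0)}{2}\bs{I}_r,\frac1\sigma\bs{I}_k)$.
Differentiating the normal density gives
\[
\bs{s}_{i,\bth}(y)=\bs{D}\begin{bmatrix}(t^2-1)\bz_i\\ t\,\bs{x}_i\end{bmatrix},
\qquad
\bs{u}_i(y;\bth)=c\bs{D}\begin{bmatrix}v(t)\bz_i\\ \psi(t)\bs{x}_i\end{bmatrix}.
\]
By (\ref{affine}), the system (\ref{system}) thus says that $\bla$ is the
$\bs{\alpha}$-block of $\bU$ and that
\[
\bF(\bta)=\begin{bmatrix}F_0(\bta)\\ \bF_1(\bta)\end{bmatrix}
=\begin{bmatrix}n^{-1/2}\sum_iv(e_i+\bs{w}_i^T\bta)\\
\sum_i\bs{a}_i\psi(e_i+\bs{w}_i^T\bta)\end{bmatrix}
\]
vanishes. By parity,
\[
n\bar{\bJ}_n=c\bs{D}\,\diag(j_1\Z^T\Z,\;j_2\X^T\X)\bs{D},\qquad
n\bar{\bK}_n=c^2\bs{D}\,\diag(\kappa\Z^T\Z,\;\E[\psi^2(e)]\X^T\X)\bs{D}.
\]
The constant matrix $\bM$ vanishes outside the first block of rows, on which
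these two matrices are proportional. So $\bs{B}_n$ is a scalar multiple of
$\bar{\bK}_n^{-1}\bM$, and the scalar cancels in (\ref{LM}). At a solution,
$\bU=\bM\tla$ and $n\bU=c\bs{D}(\bs{v}^T\Z,\bo^T)^T$, whence
\[
R_n=n\tla^T\bM^T\bar{\bK}_n^{-1}\bM\tla=n\bU^T\bar{\bK}_n^{-1}\bU
=\kappa^{-1}\bs{v}^T\Z(\Z^T\Z)^{-1}\Z^T\bs{v}.
\]

(b) Complete $n^{-1/2}\bs{1}_n$ to an orthonormal basis of the column space of
$\Z$, and let $(n^{-1/2},\bs{q}_i^T)$ be the rows of the resulting matrix.
Then $\sum_i\bs{q}_i=\bo$, $\sum_i\bs{q}_i\bs{q}_i^T=\bs{I}_r$ and
$\sum_i\bs{a}_i\bs{a}_i^T=\bs{I}_k$. By (\ref{lev}), none of $n^{-1/2}$,
$\|\bs{q}_i\|$, $\|\bs{a}_i\|$ exceeds $\eta_n$. Put
$\bs{T}(\bta)=\sum_i\bs{q}_iv(e_i+\bs{w}_i^T\bta)$. Since $F_0(\tta)=0$, part
(a) says that $R_n=\|\bs{T}(\tta)\|^2/\kappa$.

Apply Lemma \ref{LemExp} to each coordinate of $\bF$ and $\bs{T}$, noting that
$\E[v'(e)]=\E[e\psi'(e)]=0$ by parity. With $\bs{\Gamma}=\diag(j_1,j_2\bs{I}_k)$,
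\begin{align}
\bF(\bta)&=\bF(\bo)+\bs{\Gamma}\bta+O_p(\eta_n)(\|\bta\|+\|\bta\|^2),\label{F}\\
\bs{T}(\bta)&=\bs{T}(\bo)+O_p(\eta_n)(\|\bta\|+\|\bta\|^2).\label{T}
\end{align}
The vector $\bF(\bo)$ is centred with bounded covariance, so it is $O_p(1)$.
At $\tta$, (\ref{F}) reads $-\bF(\bo)=\bs{\Gamma}\tta+o_p(\|\tta\|)$, and
hence $\tta=O_p(1)$. Now (\ref{T}) gives
$\bs{T}(\tta)=\sum_i\bs{q}_iv(e_i)+o_p(1)$. This sum is centred, has
covariance $\kappa\bs{I}_r$, and satisfies Lindeberg's condition, since
\[
\sum_i\|\bs{q}_i\|^2\,\E\left[v^2(e)1\{\|\bs{q}_i\|\,|v(e)|>\epsilon\}\right]
\leq r\,\E\left[v^2(e)1\{|v(e)|>\epsilon/\eta_n\}\right]\to0.
\]
Therefore $R_n\toL\chi_r^2$.

\medskip
(c) Let $L(\bta)=n(2\pi\sigma_0^2)^{\beta/2}H_n$ on $\Theta_0$, and put
$s=\sigma_0/\sigma=1+\tau_0/\sqrt n$ and $t_i=se_i+\bs{a}_i^T\bta_1$. Then
\[
L=s^\beta\sum_i\left[(1+\beta)^{-3/2}-\beta^{-1}\exp(-\beta t_i^2/2)\right]
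\]
for $\beta>0$, while $L=\frac12\sum_it_i^2-n\log s$ plus a constant for
$\beta=0$. In both cases, differentiating and using
$se_i=t_i-\bs{a}_i^T\bta_1$,
\begin{equation}
\frac{\partial L}{\partial\tau_0}=s^{\beta-1}\left(F_0-n^{-1/2}\bta_1^T\bF_1\right),
\qquad\frac{\partial L}{\partial\bta_1}=s^\beta\bF_1.\label{grad}
\end{equation}
On the ball $\|\bta\|\leq\eta_n^{-1/2}$ we have
$\|\bta\|/\sqrt n\leq\eta_n\|\bta\|\leq\eta_n^{1/2}\to0$. Thus (\ref{grad})
gives $\|\nabla L-\bF\|=O(\eta_n\|\bta\|)\|\bF\|$ there, and (\ref{F}) gives
$\sup\|\bF\|=O_p(\eta_n^{-1/2})$. Using (\ref{F}) once more, uniformly on the
ball,
\[
\nabla L(\bta)=\bF(\bo)+\bs{\Gamma}\bta+O_p(\eta_n^{1/2})\|\bta\|.
\]
By Lemma \ref{LemLoc}, a measurable minimizer $\tta$ of $L$ on the ball is
$O_p(1)$. With probability tending to one it is interior. Then
$\nabla L(\tta)=\bo$, and $\bF(\tta)=\bo$ by (\ref{grad}).\ \rule{0.5em}{0.5em}

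\end{document}
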